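\documentclass[10pt]{amsart}
\usepackage{amsmath,mathrsfs,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sharp finite-size bounds for the moments of the Hermitian matrix Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the mean spectral distribution of the $m\times m$ Hermitian Jacobi process of integer parameters $p,q\geq m$ with that of the free Jacobi process having the same ratios and the same initial spectrum. For every size, time and deterministic starting point, we prove that the integrals of a $C^4$ function $f$ against these distributions differ by an explicit multiple of an average of $(x(1-x)f')'''$. The proof combines the positive association of the eigenvalues with a minimum principle for a linearized moment equation. It follows that the free integral is an upper bound at all times and from all starting points if and only if $(x(1-x)f')'''\leq 0$. We also bound the error on the $n$-th moment from both sides by the error on the second one, with constants that are optimal over all times and starting points. For the Jacobi unitary ensemble with arbitrary $p,q\geq m$, the exact criterion becomes $(x(1-x)f)''''\leq 0$. Finally, for $d=p+q$ fixed and $2\leq n\leq d/5$, we show that the largest error on the $n$-th moment of the process issued from the identity, over all times and ranks, is of exact order $n^2/d^2$.
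\end{abstract}

\maketitle

\section{Reminder and motivation}
Let $m,p,q$ be positive integers with $p\wedge q\geq m$, an assumption kept throughout, and set
\[
d:=p+q,\quad r:=p-m,\quad s:=q-m,\quad \theta:=p/d,\quad \eta:=m/p.
\]
Consider the Brownian motion on the unitary group $\mathcal U(d)$ which solves $dY_t=iY_tdH_t-\frac12Y_tdt$, where $H$ is a Hermitian Brownian matrix whose entries have variance $t/d$ and where $Y_0$ is deterministic. If $X_t$ is the $m\times p$ upper-left corner of $Y_t$, then $J_t:=X_tX_t^{\star}$ is the Hermitian matrix Jacobi process of \cite{Dou} (it is written $J_{t/d}$ in the moment formula of \cite{DD}). The choice $Y_0=I_d$ gives $J_0=I_m$, and other choices produce any initial spectrum in $[0,1]$. We denote the mean spectral distribution by
\[
\mu_t(f):=\frac1m\E(\tr f(J_t)).
\]
Its large-size limit, with $\eta,\theta$ and $\mu_0$ fixed, is the spectral distribution $\sigma_t$ of the free Jacobi process. This is a probability measure on $[0,1]$ with $\sigma_0=\mu_0$, and its moments $\mathcal M_n(t)$ satisfy (\cite{Dem00}, \cite{DHH})
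\begin{equation}\label{Free}
\mathcal M_n'=-n\mathcal M_n+n\theta\mathcal M_{n-1}+n\eta\theta\sum_{k=0}^{n-2}\mathcal M_{n-1-k}(\mathcal M_k-\mathcal M_{k+1}),\qquad n\geq1.
\end{equation}
No other property of $\sigma_t$ will be used.

For $J_0=I_m$, Deleaval and Demni \cite{DD} expressed $\mu_t(x^n)$ as an alternating sum over hooks, with the aim of letting $m\to\infty$. They found that the individual terms diverge. Their formula was simplified in \cite{DHS}, and the cancellations leading to the limit were studied in \cite{DH}. These cancellations make it hard to read off the size or the sign of the error
\[
\Delta_t(f):=\sigma_t(f)-\mu_t(f).
\]
Upper bounds on errors of this kind are known for neighboring models. Collins, Dahlqvist and Kemp \cite{CDK} obtained the bound $t^2n^4/d^2$ for the $n$-th moment of $Y_t$, on their way to the strong convergence of the Jacobi process. Parraud \cite{Par} treated smooth functions of polynomials in Haar unitary and deterministic matrices. These estimates give neither a sign nor a lower bound. For the classical stationary ensembles, exact recursions and error formulas follow from differential equations satisfied by the mean density (\cite{Led}, \cite{HT}).

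We ask here how far the convergence of $\mu_t$ to $\sigma_t$ can be improved. More precisely, we look for the test functions for which it is an inequality at every size, and for the best bounds on the error. The answer involves the operator
\[
\mathcal Df:=-\frac1{12}(gf')''',\qquad g(x):=x(1-x),
\]
which is normalized so that $\mathcal Dx^2=1$.

\begin{teo}\label{Main}
Let $p\wedge q\geq m$ and let $J_0$ be deterministic.
\begin{enumerate}
\item For every $t>0$, there is a probability measure $\pi_t$ on $[0,1]$ such that
\begin{equation}\label{Peano}
\Delta_t(f)=\varepsilon_t\int\mathcal Df\,d\pi_t,\qquad f\in C^4([0,1]),
\end{equation}
where
\begin{equation}\label{Eps}
\varepsilon_t:=\Delta_t(x^2)=\frac2d\int_0^te^{-2u}\sinh\left(\frac{2u}d\right)\sigma_{t-u}(g)\,du.
\end{equation}
Moreover,
\begin{equation}\label{EpsB}
0<\frac4{d^2}\int_0^tue^{-2u}\sigma_{t-u}(g)\,du\leq\varepsilon_t\leq\frac1{4d^2}.
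\end{equation}
\item If $J_0=x_0I_m$ with $x_0\in[0,1]$, then $\pi_t$ converges weakly to $\delta_{x_0}$ as $t\to0$.
\end{enumerate}
Hence, for each fixed $(m,p,q)$ and each $f\in C^4([0,1])$, the inequality $\mu_t(f)\leq\sigma_t(f)$ holds for all $t$ and all $J_0$ if and only if $(x(1-x)f')'''\leq0$ on $[0,1]$.
\end{teo}

The integral in \eqref{EpsB} depends only on $t,\eta,\theta$ and $\mu_0$. Thus the rate $d^{-2}$ cannot be improved for any $f$ with $\mathcal Df>0$ on $[0,1]$. For the moments, we obtain the following bounds, which do not require $n<m$.

\begin{cor}\label{Mom}
For $n\geq3$, $t>0$ and any deterministic $J_0$ (with $0^0=1$),
\[
-\frac{n^2(n-1)}{12}\left(\frac{n-3}{n+1}\right)^{n-3}\varepsilon_t\;\leq\;\mathcal M_n(t)-\frac1m\E(\tr J_t^n)\;\leq\;\frac{n^2(n-1)}4\,\varepsilon_t.
\]
For each $(m,p,q)$, both constants are optimal when $t$ and $J_0$ vary. The upper one is already optimal for $J_0=I_m$.
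\end{cor}

The Jacobi process also models an optical channel (\cite{DHS}) and the correlation matrix of a system of free fermions (\cite{BPS}). In these settings the theorem says that the free limit underestimates the capacity and the entropy at every size.

\begin{cor}\label{Cap}
Let $\gamma>0$ and $\mathsf h(x):=-x\log x-(1-x)\log(1-x)$. For $t>0$ and any deterministic $J_0$,
\[
\frac1m\E\log\det(I_m+\gamma J_t)\geq\int\log(1+\gamma x)\,\sigma_t(dx)+\frac{\gamma^2\varepsilon_t}{2(1+\gamma)^3},\qquad \mu_t(\mathsf h)\geq\sigma_t(\mathsf h)+\frac{\varepsilon_t}2.
\]
\end{cor}

As $t\to\infty$, the matrix $J_t$ converges in law to the Jacobi unitary ensemble, whose limiting moments were computed in \cite{CDLV}. Accordingly, $\Delta_t$ has a limit $\Delta_\infty$ which does not depend on $J_0$. This limit is governed by a different operator:
\[
\mathcal Ef:=-\frac1{24}(gf)''''.
\]

\begin{teo}\label{Stat}
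For $p\wedge q\geq m$, there is a probability measure $\tilde\pi$ on $[0,1]$ such that
\[
\Delta_\infty(f)=\frac{pq(d-m)}{d^3(d^2-1)}\int\mathcal Ef\,d\tilde\pi,\qquad f\in C^4([0,1]).
\]
If $m$ is fixed, $d\to\infty$ and $p/d\to x_0\in\,]0,1[$, then $\tilde\pi$ converges weakly to $\delta_{x_0}$. Hence, for each $m$, one has $\Delta_\infty(f)\geq0$ for all $p,q\geq m$ if and only if $(x(1-x)f)''''\leq0$ on $[0,1]$.
\end{teo}

On monomials, the two operators read
\begin{equation}\label{Mono}
\mathcal Dx^n=\frac{n^2(n-1)}{12}x^{n-3}\big((n+1)x-(n-2)\big),\qquad
\mathcal Ex^n=\frac{n(n^2-1)}{24}x^{n-3}\big((n+2)x-(n-2)\big).
\end{equation}
Take $J_0=I_m$, as in \cite{DD}. The error on the second moment is always positive. For every $n\geq3$ and every $m$, however, both signs occur. Indeed, the error is positive for small $t$ by Theorem \ref{Main}. By Theorem \ref{Stat}, it is negative if $p/d\to x_0\in\,]0,(n-2)/(n+2)[$ and if $d$, and then $t$, are large enough.

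Our last result gives the order of the worst error on a given moment.

\begin{teo}\label{Order}
There is an absolute constant $C$ such that $|\Delta_t(x^n)|\leq Cn^2/d^2$ for all $n$, all $t$, all $p\wedge q\geq m$ and all deterministic $J_0$. Conversely, if $J_0=I_m$ and $2\leq n\leq d/5$, then
\[
\sup_{t>0}\ \max_{\substack{p+q=d\\ 1\leq m\leq p\wedge q}}|\Delta_t(x^n)|\geq\frac{n^2}{200\,d^2}.
\]
\end{teo}

Let us point out two limitations. The lower bound in Theorem \ref{Order} is obtained with $m=1$ and $q/d$ of order $1/n$, so it concerns uniformity in the ranks and not a fixed pair $(\eta,\theta)$. Besides, the converse in Theorem \ref{Main} uses all scalar starting points. For $J_0=I_m$ alone, the functions for which $\Delta_t\geq0$ at all times and parameters form a cone lying between $\{\mathcal Df\geq0\}$ and $\{\mathcal Ef\geq0\}$, and we do not identify this cone.

Several of our tools are classical. Integrating a covariance along a linearized flow is Duhamel's principle for the loop equation. On Stieltjes transforms, it becomes the method of characteristics for Burgers-type equations such as that of \cite{RS}. Total positivity was used to prove the positive dependence of eigenvalues in \cite{DyH} and \cite{KR}, and the inequality between minors that we need is a case of \cite{Ska}. Orderings of measures defined by a differential operator belong to the theory of \cite{KS}. The new point is that the covariance term has a sign on the cone $\{\mathcal Df\geq0\}$ and that the linearized flow preserves this same cone.

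Section 2 contains an exact equation for the error and the sign of its source term. In Section 3, we establish the minimum principle and deduce Theorem \ref{Main} and its corollaries. Section 4 deals with large times and large exponents.

\section{The eigenvalues process and its fluctuations}
\subsection{From the generator to an equation for the error}
The eigenvalues $\lambda(t)=(\lambda_1(t),\dots,\lambda_m(t))$ of $J_t$ form a diffusion with generator (\cite{Dou}, \cite{Dem01}, \cite[Section 2]{DD})
\[
\mathcal G=\frac1d\sum_{i=1}^m\Big\{g(\lambda_i)\partial_i^2+\Big(r+1-(r+s+2)\lambda_i+\sum_{j\neq i}\frac{2g(\lambda_i)}{\lambda_i-\lambda_j}\Big)\partial_i\Big\}.
\]
This operator preserves the symmetric polynomials of degree at most $n$. For such a polynomial $\Phi$, the expectation $\E\Phi(\lambda(t))=(e^{t\mathcal G}\Phi)(\lambda(0))$ is therefore smooth in $t$ and polynomial in $\lambda(0)$.

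We write divided differences as
\begin{equation}\label{Div}
\varphi[x,y]:=\frac{\varphi(x)-\varphi(y)}{x-y}=\int_0^1\varphi'(y+a(x-y))\,da.
\end{equation}
Let $\xi_t:=\sum_i\delta_{\lambda_i(t)}-m\mu_t$, which is a centered random measure of total mass zero. Set
\[
\mathcal C_t(\varphi):=\E\iint\varphi[x,y]\,\xi_t(dx)\xi_t(dy),\qquad
\nu_t:=\frac{m\mu_t+m\sigma_t+r\delta_0+s\delta_1}d,
\]
and
\[
\mathcal L_tf(x):=\int(gf')[x,y]\,\nu_t(dy).
\]
Since $2m+r+s=d$, the measure $\nu_t$ is a probability on $[0,1]$. In particular,
\begin{equation}\label{Tri}
\mathcal L_tx^n=-nx^n+\text{terms of lower degree}.
\end{equation}

\begin{lem}\label{Loop}
For $f\in C^2([0,1])$, we have $\Delta_0(f)=0$ and
\begin{equation}\label{Err}
\frac d{dt}\Delta_t(f)=\Delta_t(\mathcal L_tf)-\frac1{md}\,\mathcal C_t(gf').
\end{equation}
\end{lem}
{\it Proof}: Let $f$ be a polynomial and $\varphi:=gf'$. Then $\varphi'=gf''+(1-2x)f'$, $\varphi[x,0]=(1-x)f'(x)$ and $\varphi[x,1]=-xf'(x)$. Symmetrizing the interaction term, we get
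\[
\mathcal G\sum_if(\lambda_i)=\frac1d\sum_{i,j}\varphi[\lambda_i,\lambda_j]+\frac1d\sum_i\big(r\varphi[\lambda_i,0]+s\varphi[\lambda_i,1]\big).
\]
Taking expectations yields
\[
\frac d{dt}\mu_t(f)=\frac md\iint\varphi[x,y]\,\mu_t(dx)\mu_t(dy)+\frac1d\int\big(r\varphi[x,0]+s\varphi[x,1]\big)\mu_t(dx)+\frac{\mathcal C_t(\varphi)}{md}.
\]
For $f=x^n$, the same identity with $\sigma_t$ in place of $\mu_t$ and without the last term is exactly \eqref{Free}. Subtract the two identities. Since $\varphi[x,y]$ is symmetric, $\sigma_t\otimes\sigma_t-\mu_t\otimes\mu_t$ may be replaced by $(\sigma_t-\mu_t)\otimes(\sigma_t+\mu_t)$, and \eqref{Err} follows. The time-integrated form of \eqref{Err} is continuous in $f$ for the $C^2$ norm, whence the general case. $\hfill\blacksquare$

\begin{lem}\label{Second}
The functional $\Delta_t$ vanishes on affine functions. If $V_t:=\Var(\tr J_t)$, then
\begin{equation}\label{Sys}
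\varepsilon_t'=-2\varepsilon_t+\frac2{md}V_t,\qquad V_t'=-2V_t+\frac{2m}d\mu_t(g).
\end{equation}
Furthermore, \eqref{Eps} and \eqref{EpsB} hold.
\end{lem}
{\it Proof}: A function of $x$ alone or of $y$ alone does not contribute to $\mathcal C_t$, because $\xi_t$ has mass zero. For $f=x$, we have $g[x,y]=1-x-y$. Thus \eqref{Err} reads $\frac d{dt}\Delta_t(x)=-\Delta_t(x)$, and $\Delta_t(x)=0$. For $f=x^2$, we have
\[
(gf')[x,y]=2(x+y)-2(x^2+xy+y^2),
\]
so $\mathcal C_t(gf')=-2V_t$ and the first equation follows. The second one comes from
\[
\mathcal GT=m\theta-T,\qquad\mathcal G(T^2)=2T\,\mathcal GT+\frac2d\sum_ig(\lambda_i),\qquad T:=\sum_i\lambda_i.
\]
As $\varepsilon_0=V_0=0$, solving \eqref{Sys} gives
\[
\varepsilon_t=\frac4{d^2}\int_0^tue^{-2u}\mu_{t-u}(g)\,du.
\]
This is at most $1/(4d^2)$ because $g\leq1/4$. It is positive because $Y_u$ has a positive density on $\mathcal U(d)$ for $u>0$, so that $\mu_u(g)>0$. If we instead substitute $\mu_t(g)=\sigma_t(g)+\varepsilon_t$ in \eqref{Sys}, the system is diagonal in the variables $V_t/m\pm\varepsilon_t$, and we obtain \eqref{Eps}. In particular $\sigma_u(g)$ does not vanish identically on $[0,t]$, and the lower bound in \eqref{EpsB} follows from $\sinh z\geq z$. $\hfill\blacksquare$

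\subsection{Positive association}
The next lemma gives the sign of the source term in \eqref{Err}.

\begin{lem}\label{FKG}
If $\varphi$ is a polynomial with $\varphi'''\geq0$ on $[0,1]$, then $\mathcal C_t(\varphi)\geq0$.
\end{lem}
{\it Proof}: Let $t>0$. Since $\mathcal C_t(\varphi)$ is polynomial in the starting point, we may assume that the latter is a point $x$ of the chamber $W:=\{0<y_1<\dots<y_m<1\}$. By the Karlin--McGregor formula (\cite{Dou}, \cite{Dem01}), the ordered eigenvalues then have the density
\[
G(y)=c\,\det(y_j^{i-1})_{i,j=1}^m\,\det(k_t(x_i,y_j))_{i,j=1}^m\,{\bf 1}_W(y).
\]
Here $c>0$, $k_t$ is the transition density of a one-dimensional Jacobi diffusion, and both determinants are nonnegative on $W$. We claim that
\begin{equation}\label{MTP}
G(y\wedge y')\,G(y\vee y')\geq G(y)\,G(y'),
\end{equation}
where $\wedge$ and $\vee$ act coordinatewise. As $W$ is stable under these operations, it suffices to treat each determinant for $y,y'\in W$.

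Index the columns of an $m\times M$ matrix by the distinct coordinates of $y$ and $y'$, in increasing order. We are then reduced to the following statement: if all the maximal minors $[I]$ of such a matrix are nonnegative, then
\begin{equation}\label{Min}
[I\wedge I']\,[I\vee I']\geq[I]\,[I']
\end{equation}
for all increasing $m$-tuples $I,I'$. This is clear if all maximal minors vanish. Otherwise, multiply the matrix on the right by $(\tau^{(i-j)^2})_{i,j=1}^M$, which is strictly totally positive for $0<\tau<1$ and tends to the identity as $\tau\to0$. By the Cauchy--Binet formula, we may thus assume that all maximal minors are positive. For $a+1<b$ and a set $S$ of $m-2$ further indices, the three-term Pl\"ucker relation reads
\[
[S,a,b]\,[S,a+1,b+1]=[S,a+1,b]\,[S,a,b+1]+[S,a,a+1]\,[S,b,b+1],
\]
the indices being sorted in each bracket. This proves \eqref{Min} when $I$ and $I'$ are obtained from $I\wedge I'$ by raising two different coordinates by one. In general, join $I\wedge I'$ to $I$ and to $I'$ by chains $(I_i)$ and $(I'_j)$ of unit steps. The two chains move disjoint sets of coordinates, so the previous case applies to each elementary square of the grid $(I_i\vee I'_j)$. The product of these inequalities telescopes to \eqref{Min}.

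We now use the continuous FKG inequality (\cite{KR}): under a density satisfying \eqref{MTP}, any two bounded coordinatewise nondecreasing functions have a nonnegative covariance. It applies to the counting functions $N(z):=\#\{i:\lambda_i(t)>z\}$. Moreover,
\[
\int u\,d\xi_t=\int_0^1u'(z)\big(N(z)-\E N(z)\big)dz
\]
for any polynomial $u$. Applying this in both variables and using \eqref{Div}, we get
\[
\mathcal C_t(\varphi)=\int_0^1\!\!\int_0^1\Cov(N(z),N(z'))\int_0^1a(1-a)\,\varphi'''(az+(1-a)z')\,da\,dz\,dz'\geq0.
\]
The lemma is proved. $\hfill\blacksquare$

We shall also need a local expansion. For $x_0\in[0,1]$, set $T_j:=\sum_i(\lambda_i(t)-x_0)^j$. Taylor's formula gives, for any polynomial $\varphi$,
\begin{equation}\label{Taylor}
\mathcal C_t(\varphi)=\sum_{j,k\geq1}\frac{\varphi^{(j+k+1)}(x_0)}{(j+k+1)!}\Cov(T_j,T_k).
\end{equation}
Suppose that $\Var(T_j)=o(V_t)$ for each $j\geq2$ in some limiting regime. Then the Cauchy--Schwarz inequality turns \eqref{Taylor} into
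\begin{equation}\label{Local}
\mathcal C_t(\varphi)=\Big(\frac{\varphi'''(x_0)}6+o(1)\Big)V_t,
\end{equation}
uniformly over polynomials $\varphi$ of bounded degree and bounded coefficients.

\section{Proof of Theorem \ref{Main}}
\subsection{A minimum principle}
For $j\in\{3,4\}$, $y\in[0,1]$ and a polynomial $h$, define
\[
A^{(j)}_yh(x):=\int_0^1\Big\{a^4g(x)h''(x_a)+ja^3g'(x)h'(x_a)-j(j-1)a^2h(x_a)\Big\}da,\qquad x_a:=y+a(x-y).
\]
These operators describe the action of $\mathcal L_t$ on $(gf')'''$. Indeed, the $k$-th derivative of $F:=\varphi[\cdot,y]$ is $\int_0^1a^k\varphi^{(k+1)}(x_a)da$ by \eqref{Div}, while Leibniz' rule and $g''=-2$ give
\[
(gF')'''=gF''''+3g'F'''-6F'',\qquad(gF)''''=gF''''+4g'F'''-12F''.
\]
Hence, if $f$ is a polynomial and $h:=(gf')'''$, then
\begin{equation}\label{Inter}
\big(g\,(\mathcal L_tf)'\big)'''=\int A^{(3)}_yh\;\nu_t(dy),\qquad\big(g\,\mathcal L_tf\big)''''=\int A^{(4)}_yh\;\nu_t(dy).
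\end{equation}

\begin{lem}\label{Princ}
Assume that the polynomial $h$ attains its minimum over $[0,1]$ at $x$. Then, for every $y\in[0,1]$,
\[
A^{(3)}_yh(x)\geq-2h(x),\qquad A^{(4)}_yh(x)\geq-4h(x).
\]
\end{lem}
{\it Proof}: Since $A_y^{(3)}1=-2$ and $A_y^{(4)}1=-4$, we may assume $h(x)=0$, so that $h\geq0$ on $[0,1]$. Note that $g(x)h'(x)=0$, whether $x$ is an interior point or an endpoint. By continuity in $y$, we may also assume that $v:=x-y\neq0$. Set $P:=\int_0^1a^2h(x_a)da\geq0$. Integrations by parts yield
\[
\int_0^1a^4h''(x_a)\,da=\frac{h'(x)}v+\frac{12P}{v^2},\qquad\int_0^1a^3h'(x_a)\,da=-\frac{3P}v.
\]
Using $g(y)=g(x)-g'(x)v-v^2$, we find
\[
A_y^{(j)}h(x)=\frac P{v^2}\Big\{12g(x)-3jg'(x)v-j(j-1)v^2\Big\}=\frac P{v^2}\Big\{3jg(y)+(4-j)\big(3g(x)+jv^2\big)\Big\},
\]
which is nonnegative for $j\in\{3,4\}$. $\hfill\blacksquare$

\subsection{The backward flow}
Fix $t>0$ and a polynomial $f$ of degree at most $n$. By \eqref{Tri}, the problem
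\[
\partial_uf_u=-\mathcal L_uf_u,\quad0\leq u\leq t,\qquad f_t=f,
\]
is a linear differential equation with continuous coefficients in the space of polynomials of degree at most $n$. Lemma \ref{Loop} gives $\frac d{du}\Delta_u(f_u)=-\mathcal C_u(gf_u')/(md)$, and therefore
\begin{equation}\label{Duh}
\Delta_t(f)=-\frac1{md}\int_0^t\mathcal C_u(gf_u')\,du.
\end{equation}

Assume that $\mathcal Df\geq0$ on $[0,1]$ and set $h_\tau:=\mathcal Df_{t-\tau}$. By \eqref{Inter},
\[
\partial_\tau h_\tau=\int A_y^{(3)}h_\tau\;\nu_{t-\tau}(dy),\qquad h_0\geq0.
\]
Suppose that $\min_{[0,1]}h_\tau$ reaches a value $-c<0$. Let $\tau>0$ be the first time this happens, and let $x$ be a point where the minimum is attained. Then $\partial_\tau h_\tau(x)\leq0$, whereas Lemma \ref{Princ} gives $\partial_\tau h_\tau(x)\geq2c$. This contradiction shows that $(gf_u')'''\leq0$ on $[0,1]$ for all $u\in[0,t]$. Lemma \ref{FKG} and \eqref{Duh} now imply
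\begin{equation}\label{Pos}
\mathcal Df\geq0\text{ on }[0,1]\quad\Longrightarrow\quad\Delta_t(f)\geq0.
\end{equation}

According to \eqref{Mono}, $\mathcal Dx^n$ has degree $n-2$ for $n\geq2$. Thus $\mathcal D$ maps the polynomials onto themselves, and its kernel consists of the affine functions, on which $\Delta_t$ vanishes. The linear functional $\mathcal Df\mapsto\Delta_t(f)$ is therefore well defined on polynomials. It is positive by \eqref{Pos} and takes the value $\varepsilon_t>0$ at $1$. The theorems of Weierstrass and Riesz then provide a probability measure $\pi_t$ such that \eqref{Peano} holds for polynomials, and hence for all $C^4$ functions by density. Together with Lemma \ref{Second}, this proves part (1).

\subsection{Small times}
Let $J_0=x_0I_m$. We first check that \eqref{Local} holds at time $u\to0$. The operator $\mathcal G$ lowers the order of vanishing of a symmetric polynomial at $(x_0,\dots,x_0)$ by at most two, and by at most one if $g(x_0)=0$. For $j\geq2$, the polynomial $T_j^2$ vanishes there to order at least four.

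If $0<x_0<1$, it follows that $\E T_j^2=O(u^2)$, while $V_u\sim2mg(x_0)u/d$ by \eqref{Sys}. If $x_0=1$, it follows that $\E T_j^2=O(u^4)$. In this case
\[
\mu_u(g)=\mu_u(1-x)-\mu_u((1-x)^2)=\frac qd\,u+O(u^2),
\]
so that $V_u\sim mqu^2/d^2$. The case $x_0=0$ is identical, with $p$ in place of $q$. Thus $\Var(T_j)=o(V_u)$ in every case.

Now $f_u\to f$ uniformly in $u\in[0,t]$ as $t\to0$. Consequently, \eqref{Duh}, \eqref{Local} and \eqref{Sys} give
\[
\Delta_t(f)=\frac{2\mathcal Df(x_0)+o(1)}{md}\int_0^tV_u\,du,\qquad\varepsilon_t=\frac{2+o(1)}{md}\int_0^tV_u\,du.
\]
Hence the moments of $\pi_t$ converge to those of $\delta_{x_0}$, which is part (2). In the final equivalence, sufficiency follows from (1). If $\mathcal Df(x_0)<0$ for some $x_0$, then (2) shows that $\Delta_t(f)<0$ for $J_0=x_0I_m$ and small $t$, which gives necessity. $\hfill\blacksquare$

\subsection{Proof of Corollaries \ref{Mom} and \ref{Cap}}
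For $n\geq3$, the function $x^{n-3}((n+1)x-(n-2))$ has maximum $3$ over $[0,1]$, attained at $x=1$. Its minimum is $-x_*^{n-3}$, attained at $x_*:=(n-3)/(n+1)$. Corollary \ref{Mom} follows from \eqref{Mono} and Theorem \ref{Main}. The two constants are approached as $t\to0$ from $J_0=I_m$ and from $J_0=x_*I_m$ respectively.

For real $\zeta\notin[0,1]$, let $\ell_\zeta(x):=-\log|\zeta-x|$. Then
\begin{equation}\label{Log}
g(x)\ell_\zeta'(x)=-\frac{\zeta(\zeta-1)}{\zeta-x}+x+\zeta-1,\qquad\mathcal D\ell_\zeta(x)=\frac{\zeta(\zeta-1)}{2(\zeta-x)^4}.
\end{equation}
Taking $\zeta=-1/\gamma$, we get $\mathcal D\ell_\zeta\geq\gamma^2/(2(1+\gamma)^3)$ on $[0,1]$, which proves the first inequality of Corollary \ref{Cap}. Next, let $f_c(x):=(x+c)\log(x+c)$ for $c>0$. We have $\partial_cf_c=1-\ell_{-c}$, and $\mathcal Df_c\to0$ as $c\to\infty$. Hence
\[
\mathcal Df_c(x)=\int_c^\infty\frac{z(1+z)}{2(x+z)^4}\,dz\geq\int_c^\infty\frac{z\,dz}{2(1+z)^3},\qquad x\in[0,1].
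\]
As $c\to0$, the right-hand side tends to $1/4$ and $f_c$ tends uniformly to $x\log x$. Thus $\Delta_t(x\log x)\geq\varepsilon_t/4$. Since $\mathcal D$ commutes with the reflection $x\mapsto1-x$, the same bound holds for $(1-x)\log(1-x)$, and the second inequality follows. $\hfill\blacksquare$

\section{Asymptotics}
\subsection{Large times: proof of Theorem \ref{Stat}}
As $t\to\infty$, $Y_t$ converges in law to a Haar unitary matrix, and each $\mathcal M_n(t)$ converges by induction on $n$ in \eqref{Free}. We mark the limits by the subscript $\infty$. The stationary form of \eqref{Free} gives
\begin{equation}\label{Wach}
\sigma_\infty(x)=\theta,\qquad\sigma_\infty((x-\theta)^2)=\frac md\,g(\theta),\qquad\sigma_\infty((x-\theta)^3)=\frac{m^2}{d^2}\,g(\theta)(1-2\theta).
\end{equation}
It then follows from \eqref{Eps} and \eqref{Sys} that
\begin{equation}\label{EpsInf}
\varepsilon_\infty=\frac{\sigma_\infty(g)}{d^2-1}=\frac{pq(d-m)}{d^3(d^2-1)},\qquad V_\infty=md\,\varepsilon_\infty.
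\end{equation}
The right-hand side of \eqref{Err} converges, and its limit is zero because $\Delta_t(f)$ is bounded.

Let $F$ be a polynomial. By \eqref{Tri}, there is a unique polynomial $f$ such that $f(0)=0$ and $\mathcal L_\infty f-F$ is constant. With $\varphi:=gf'$ and $h:=\varphi'''$, equations \eqref{Err} and \eqref{Inter} become
\begin{equation}\label{Static}
\Delta_\infty(F)=\frac{\mathcal C_\infty(\varphi)}{md},\qquad(gF)''''=\int A_y^{(4)}h\;\nu_\infty(dy).
\end{equation}
Assume that $\mathcal EF\geq0$ on $[0,1]$, and let $x$ minimize $h$ over $[0,1]$. Lemma \ref{Princ} gives $0\geq(gF)''''(x)\geq-4h(x)$, so that $h\geq0$. Letting $t\to\infty$ in Lemma \ref{FKG}, we conclude that $\Delta_\infty(F)\geq0$. Since $\mathcal Ex^2=1$ and $\mathcal Ex^n$ has degree $n-2$, the measure $\tilde\pi$ is obtained exactly as $\pi_t$ was.

Now fix $m$ and $F$, and let $d\to\infty$ with $\theta\to x_0\in\,]0,1[$. Then $\nu_\infty\to x_0\delta_0+(1-x_0)\delta_1$, so $\mathcal L_\infty$ tends to $(x_0-x)\partial_x$. The latter operator is invertible on polynomials of bounded degree modulo constants. Hence $\varphi$ converges to a polynomial $\varphi_0$ satisfying
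\[
(x_0-x)\varphi_0=g\,(F-F(x_0)).
\]
Differentiating four times at $x_0$, we get $\varphi_0'''(x_0)=6\,\mathcal EF(x_0)$.

For any unit vector $v$, the variable $\langle v,J_\infty v\rangle$ has the Beta$(p,q)$ distribution, whose fourth central moment is $O(d^{-2})$. By polarization, $\E\|J_\infty-\theta I_m\|^4=O(d^{-2})$. If the $T_j$ are centered at $\theta$, we therefore have $\Var(T_j)=O(d^{-2})$ for $j\geq2$, whereas $V_\infty\sim mg(x_0)/d$. Thus \eqref{Local} applies at the point $\theta$. Together with \eqref{EpsInf} and \eqref{Static}, it yields $\Delta_\infty(F)/\varepsilon_\infty\to\mathcal EF(x_0)$. This proves that $\tilde\pi\to\delta_{x_0}$, and the stated equivalence follows. $\hfill\blacksquare$

\subsection{Large exponents: proof of Theorem \ref{Order}}
We begin with the lower bound. Take $m=1$ and $q=\lfloor d/(5n)\rfloor\geq1$, so that
\[
\frac1{10n}\leq1-\theta\leq\frac1{5n},\qquad\varepsilon_\infty=\frac{g(\theta)}{d(d+1)}\geq\frac9{100\,n\,d(d+1)}.
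\]
The measure $\mu_\infty$ is the Beta$(p,q)$ distribution, with third central moment $2g(\theta)(1-2\theta)/((d+1)(d+2))$. Since $\mathcal E(x-\theta)^3=5x-1-3\theta$, Theorem \ref{Stat} and \eqref{Wach} give
\[
\int(5x-1-3\theta)\,\tilde\pi(dx)=(1-2\theta)\Big(\frac{d+1}d-\frac{2d}{d+2}\Big),
\]
that is,
\[
\int x\,\tilde\pi(dx)=\theta+\frac{1-2\theta}5\Big(\frac1d+\frac4{d+2}\Big).
\]
Hence $\int(1-x)\tilde\pi(dx)\leq(q+1)/d\leq2/(5n)$. On the other hand,
\[
\mathcal Ex^n=\frac{n(n^2-1)}{24}\,x^{n-3}\big(4-(n+2)(1-x)\big)\geq\frac{n(n^2-1)}{24}\big(4-5n(1-x)\big),\qquad x\in[0,1].
\]
This follows from $1-(n-3)(1-x)\leq x^{n-3}\leq1$ when $n\geq3$, and from $\mathcal Ex^2=1$ when $n=2$. As $n\geq2$ and $d\geq10$, we end up with
\[
\Delta_\infty(x^n)\geq\frac{n(n^2-1)}{12}\,\varepsilon_\infty\geq\frac{3(n^2-1)}{400\,d(d+1)}\geq\frac{n^2}{200\,d^2}.
\]
The lower bound follows since $\Delta_t(x^n)\to\Delta_\infty(x^n)$.

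For the upper bound, we use the local Poincar\'e inequality (\cite[Section 4.7]{BGL}). On a compact manifold with Ricci curvature at least $\rho>0$, Brownian motion issued from any point satisfies $\Var(\Phi)\leq\rho^{-1}\E|\nabla\Phi|^2$ at every time. The matrix $J_t$ is unchanged when $Y_t$ is multiplied by a phase, so it is a function of a Brownian motion on the special unitary group. For the metric $d\tr(AB^\star)$, this group has Ricci curvature $1/2$ (\cite[Appendix F]{AGZ}). For $\Phi=\tr u(J)$, we have $|\nabla\Phi|^2=\mathcal G\Phi^2-2\Phi\,\mathcal G\Phi=(2/d)\tr(gu'^2)(J)$. Therefore, for smooth $u$,
\begin{equation}\label{Poin}
\Var(\tr u(J_t))\leq\frac{4m}d\max_{[0,1]}gu'^2.
\end{equation}

Let $\zeta>1$, $U(t,\zeta):=\Delta_t(\ell_\zeta)$ and $S_t(\zeta):=\int(\zeta-y)^{-1}\nu_t(dy)$. By \eqref{Log},
\[
(g\ell_\zeta')[x,y]=1-\frac{\zeta(\zeta-1)}{(\zeta-x)(\zeta-y)},
\]
so that \eqref{Err} is the transport equation
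\[
\partial_tU=\zeta(\zeta-1)S_t(\zeta)\,\partial_\zeta U+R_t(\zeta),\qquad R_t(\zeta):=\frac{\zeta(\zeta-1)}{md}\Var\big(\tr(\zeta-J_t)^{-1}\big).
\]
Since $\zeta g(x)\leq\zeta-x$ on $[0,1]$, inequality \eqref{Poin} gives $R_t(\zeta)\leq4d^{-2}(\zeta-1)^{-2}$. Let $z(u)$ solve $z'=z(z-1)S_{t-u}(z)$ with $z(0)=\zeta$. As $\nu_{t-u}$ is a probability measure on $[0,1]$, we have $z-1\leq z'\leq z$. Thus $z$ exists on $[0,t]$ and $z(u)-1\geq e^u(\zeta-1)$. Integrating along this characteristic, we obtain
\begin{equation}\label{LogB}
\Delta_t(\ell_\zeta)=\int_0^tR_{t-u}(z(u))\,du\leq\frac2{d^2(\zeta-1)^2}.
\end{equation}

Finally, let $n\geq4$, $\zeta=1+1/n$ and $w:=n(1-x)$. From \eqref{Mono} and \eqref{Log},
\[
|\mathcal Dx^n|\leq\frac{n^3}{12}(3+2w)e^{-w/4},\qquad\mathcal D\ell_\zeta(x)\geq\frac{n^3}{2(1+w)^4},\qquad x\in[0,1].
\]
Hence $|\mathcal Dx^n|\leq K\,\mathcal D\ell_\zeta$ with the absolute constant $K:=\frac16\sup_{w\geq0}(3+2w)(1+w)^4e^{-w/4}$. Theorem \ref{Main} and \eqref{LogB} then give
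\[
|\Delta_t(x^n)|\leq K\,\Delta_t(\ell_\zeta)\leq\frac{2Kn^2}{d^2}.
\]
The cases $n\leq3$ are covered by Lemma \ref{Second} and Corollary \ref{Mom}. $\hfill\blacksquare$

\end{document}
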